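# Statistical Seriation with an Unknown Partial Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In statistical seriation, all rows of a matrix increase along one unknown total order of the columns. We study the case where the rows agree only on an unknown *partial* order. The matrix has $n$ rows, $d$ columns and entries in $[0,1]$, and is fully observed in standard Gaussian noise. Rates refer to squared Frobenius error, up to polylogarithmic factors. We give one polynomial-time estimator that is told nothing about the order. When $n\ge d^{8/9}$, it attains, for every partial order, the minimax risk achievable when that order is known. A low-degree lower bound matches the exponent $8/9$. When $d^{2/3}\le n\le d^{8/9}$, there is a family of orders on which exhaustive search still attains the known-order risk, while polynomials of polylogarithmic degree lose a factor $(d^{8/9}/n)^{1/3}$. For orders of width at most $w$ and $n\ge d^{2/3}$, the minimax rate is $nw^{2/3}d^{1/3}$. Our estimator pays at most an additional $\min\{d\sqrt n,(nd)^{3/5}w^{4/5}\}$, and polynomials of polylogarithmic degree must pay this term too.

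## 1 INTRODUCTION

Statistical seriation is the problem of denoising a matrix whose rows become monotone after an unknown permutation of the columns [Flammarion et al., 2019]. Dhull et al. [2021] use it to model miscalibration in peer review. Rows are reviewers and columns are papers, and each reviewer applies a personal increasing scale to a common ranking. They close with two problems. The first is to characterize the statistical-computational gap. The second is to handle subjective reviewers, for whom the matrix is only partially monotone.

For a total order, the first problem has since been settled: Pilliat et al. [2024] show that there is no gap, up to logarithmic factors. Their method relies on every two columns being comparable, so that a significant difference between weighted column sums certifies their order.

Subjectivity removes this property. Reviewers may agree that a paper which is better on every criterion deserves a higher score, and still disagree about a novel paper versus a thorough one. What they share is a partial order. The estimator must then discover which columns belong together, so the problem contains clustering as well as sorting. We take the two problems of Dhull et al. together and ask what it costs, in polynomial time, not to know the partial order.

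### 1.1 PROBLEM FORMULATION

Let $P$ be a partial order on $[d]$. Let $\mathcal F_P$ be the set of $f\in[0,1]^d$ with $f_x\le f_y$ whenever $x\le y$ in $P$. Let $\mathcal M_P$ be the set of $n\times d$ matrices with all rows in $\mathcal F_P$. We observe
$$Y=A^*+Z,\qquad A^*\in\mathcal M_P, \tag{1}$$
where $Z$ has independent $N(0,1)$ entries. Both $A^*$ and $P$ are unknown. The *width* of $P$ is the largest size of a set of pairwise incomparable elements. Width one is ordinary seriation.

Our benchmark is the minimax risk for one row when $P$ is known:
$$\mathfrak r(P)=\inf_{\hat f}\sup_{f\in\mathcal F_P}\mathbb E\|\hat f-f\|_2^2 .$$
Minimax risks add over independent problems with compact parameter sets, so the known-order risk for the matrix is $n\,\mathfrak r(P)$. A chain of length $\ell$ has $\mathfrak r\asymp\ell^{1/3}$ [Zhang, 2002, Bellec and Tsybakov, 2015]. Passing to a linear extension shows that $\mathfrak r(P)\gtrsim d^{1/3}$ for every $P$.

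For a family $\mathcal P$ of orders, let
$$\mathrm{Risk}(\mathcal P)=\inf_{\widehat A}\ \sup_{P\in\mathcal P,\ A^*\in\mathcal M_P}\mathbb E\|\widehat A-A^*\|_F^2 .$$
Define $\mathrm{Risk}_D(\mathcal P)$ in the same way, with each entry of $\widehat A$ restricted to be a polynomial in $Y$ of degree at most $D$.

We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le Cb\log^C(2nd)$, where $C$ is a universal constant.

### 1.2 OUR CONTRIBUTIONS

**Approach.** We never estimate the order. We keep a matrix estimate and repeatedly correct each column along one direction from a dictionary of polynomial size. Monotonicity enters only the analysis, where it shows that the dictionary contains useful directions as long as the error is large.

**Theoretical results.** The following hold in model (1), up to polylogarithmic factors.

- **Every partial order.** The estimator has risk at most $n\,\mathfrak r(P)+d\,\mathfrak r(P)^{2/3}$. Hence it matches the known-order risk for all $P$ simultaneously when $n\ge d^{8/9}$ (Theorem 1).
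- **A gap below the threshold.** For $d^{2/3}\le n\le d^{8/9}$, there is a family of orders on which not knowing the order is statistically free, but costs polynomials of polylogarithmic degree a factor $(d^{8/9}/n)^{1/3}$ (Theorem 2).
- **Every width.** For $n\ge d^{2/3}$ and every $w$, we determine the minimax rate over orders of width at most $w$. We also give a polynomial-time rate and a low-degree lower bound that coincide (Theorem 3).

The lower bounds are unconditional statements about polynomials. As usual, they are evidence of hardness for general polynomial-time algorithms and do not prove it.

## 2 OUR PROPOSED ALGORITHM

Let $L=\lceil C_0\log(2nd)\rceil$, where $C_0$ is a large universal constant. We write $B_x$ for column $x$ of a matrix $B$, and $\|\cdot\|$ for the Euclidean norm.

We first split the data by the standard Gaussian cloning device. Put $\sigma^2=5L^{15}$, and draw $\sigma^2$ independent standard Gaussian matrices $W^a$ with average $\overline W$. The matrices $Y+\sigma(W^a-\overline W)$ are independent copies of $A^*+\sigma Z$.

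Start from $B=0$ and run $L^{15}$ rounds. Each round takes five unused copies and subtracts $B$ from them, giving residual matrices $G^1,\dots,G^5$. It then performs the following steps.

1. **Candidate blocks.** For $x,y\in[d]$ and $\delta\in\{1,\frac12,\dots,2^{-L}\}$, form
$$R(x,y,\delta)=\{i:|B_{iy}-B_{ix}|\ge\delta/2\},\qquad J(x,y)=\{z:\|B_z-B_x\|\le\|B_y-B_x\|\}.$$
A candidate block pairs any nonempty row set of this form, or $[n]$, with any column set of this form. Note that $[d]$ is one of the column sets.

2. **Difference directions.** For all $x,y,\delta$, put in the dictionary the vector $B_y-B_x$ with its entries clipped to $[-\delta,\delta]$.

3. **Group directions.** For each candidate block $(R,J)$ and each $q\le|R|$, let $\Pi$ be the projection onto the top $q$ left singular vectors of $G^1[R,J]$, padded with zeros outside $R$. Put
$$K_{zz'}=\langle\Pi G^2_z,\Pi G^3_{z'}\rangle .$$
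For each $z\in[d]$ and $e\in\{1,2,4,\dots,2^L\}$, form the group
$$H=\{z'\in[d]:K_{zz'}\ge3e/L^5,\ K_{z'z'}\le2e\},$$
and put $\sum_{z'\in H}\Pi G^4_{z'}$ in the dictionary.

4. **Update.** Discard zero vectors, normalize the others, and add one fixed unit vector. For each column $x$, choose the direction $u$ that maximizes $|\langle G^5_x,u\rangle|$. Replace $B_x$ by $B_x+\langle G^5_x,u\rangle u$, clipped to $[0,1]^n$.

The estimator $\widehat A$ is the final $B$. It uses polynomially many arithmetic operations and singular value decompositions.

The idea is as follows. Suppose that $B$ is too low at entry $(i,x)$. Row $i$ of $A^*$ cannot decrease above $x$, so the error persists at the columns above $x$ until $B$ itself rises. Persistence gives a group of columns with a common error. The rise is visible in $B$, and tells us which rows to inspect.

## 3 RELATED WORK

**Seriation and estimation under monotonicity.** Flammarion et al. [2019] establish the rate $nd^{1/3}+d$ for a total order, up to logarithms. Dhull et al. [2021] propose a gradient heuristic for the least-squares estimator. Pilliat et al. [2024] attain the rate in polynomial time, and also treat ranking loss and missing entries. Carpentier and Verzelen [2025] survey the area. Restricting to coordinates of large local variation before a spectral step is an idea of Liu and Moitra [2020] and Pilliat et al. [2024]. They find these coordinates through comparisons along a total order, which are unavailable here. Our update is a form of matching pursuit [Mallat and Zhang, 1993].

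**Partial orders.** Han et al. [2019] and Deng and Zhang [2020] study isotonic regression on known lattices and graphs. Our Lemma 5 refines the antichain lower bound of Han et al., at the cost of logarithms. The relation $<_s$ in Appendix A, its decomposition into levels, and the counting of triples within a level come from Fox and Pham [2024]. Noothigattu et al. [2021] model subjective reviewers by monotone functions of observed criteria. In our model the criteria are hidden.

**Clustering and low-degree bounds.** Projecting spectrally and then comparing pairs is a classical method for Gaussian mixtures [Vempala and Wang, 2004]. Our lower bounds use the cumulant inequality of Schramm and Wein [2022]. The clustering threshold that they exploit, and the technique of conditioning on cluster labels, are due to Even et al. [2024, 2025]. We prove the variant for matrix entries that we need. What is new in the lower bounds is the embedding of many clustering problems into one monotone matrix, with parameters that meet our upper bounds.

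## 4 THEORETICAL PROPERTIES

Throughout this section, the data follow (1) and $\widehat A$ is the estimator of Section 2. The three theorems are proved in Appendix D, from the upper bound in Appendix B and the lower bound in Appendix C.

### 4.1 ARBITRARY PARTIAL ORDERS

The first result compares $\widehat A$ with the best estimator that knows the order.

**Theorem 1.** *For all $n,d$, every partial order $P$ on $[d]$ and every $A^*\in\mathcal M_P$,*
$$\mathbb E\|\widehat A-A^*\|_F^2\lessapprox n\,\mathfrak r(P)+d\,\mathfrak r(P)^{2/3}.$$
*In particular, if $n\ge d^{8/9}$, then $\mathbb E\|\widehat A-A^*\|_F^2\lessapprox n\,\mathfrak r(P)$.*

Thus polynomially fewer reviewers than papers are enough to make up for not knowing the order, whatever the order is. The next result shows that the exponent $8/9$ also arises as an obstruction.

**Theorem 2.** *Let $d^{2/3}\le n\le d^{8/9}$. There is a family $\mathcal P$ of partial orders on $[d]$ such that:*

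*(a) $d^{1/3}\lesssim\mathfrak r(P)\lessapprox d^{1/3}$ for every $P\in\mathcal P$, and $\mathrm{Risk}(\mathcal P)\lessapprox nd^{1/3}$;*

*(b) for every $D\ge1$,*
$$\mathrm{Risk}_D(\mathcal P)\gtrsim D^{-26}\Big(\frac{d^{8/9}}{n}\Big)^{1/3}nd^{1/3}.$$

These orders are stacks of tiers. A typical tier consists of about $K$ incomparable chains, each of length about $K$. For $K=d^{2/9}$, such an order is statistically no harder than a single chain. Separating the chains becomes the computational bottleneck when the error budget per column, $nd^{-2/3}$, falls below $K$. This happens at $n=d^{8/9}$.

### 4.2 ORDERS OF A GIVEN WIDTH

Let $\mathcal P_w$ be the family of orders on $[d]$ of width at most $w$, and put
$$\mathsf S=nw^{2/3}d^{1/3},\qquad \mathsf G=\min\{d\sqrt n,\ (nd)^{3/5}w^{4/5}\}.$$

**Theorem 3.** *Let $n\ge d^{2/3}$ and $1\le w\le d$. Then:*

*(a) $\mathsf S\lesssim\mathrm{Risk}(\mathcal P_w)\lessapprox\mathsf S$;*

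*(b) $\mathbb E\|\widehat A-A^*\|_F^2\lessapprox\mathsf S+\mathsf G$ for every $P\in\mathcal P_w$ and $A^*\in\mathcal M_P$;*

*(c) $\mathrm{Risk}_D(\mathcal P_w)\gtrsim D^{-26}(\mathsf S+\mathsf G)$ for every $D\ge1$.*

The computational term $\mathsf G$ exceeds $\mathsf S$ exactly when
$$n^3/d^2<w<d/n^{3/4}.$$
This interval is nonempty exactly when $n<d^{4/5}$. So the gap is absent when the reviewers nearly agree and when they hardly agree at all, and it appears in between. For $n<d^{2/3}$, our upper bound holds with an additional term $d\min\{\sqrt n,\sqrt w\}$. At $w=1$ it therefore recovers the rate $nd^{1/3}+d$ for all $n$ and $d$.

## 5 CONCLUSIONS AND DISCUSSION

Miscalibration alone creates no statistical-computational gap in seriation. Our results show that subjectivity does create one in the low-degree sense. For fully observed Gaussian data with $n\ge d^{2/3}$, they locate its onset over all orders and give its size for each width.

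Several questions remain. For $n<d^{2/3}$, we do not know whether the additional term above is needed. Our sample splitting uses Gaussian noise, and we have not treated Bernoulli noise or missing entries. The estimator denoises the matrix but does not output an order, and it is not itself a low-degree polynomial. Its running time and logarithmic factors are far too large for practice, and we report no simulations. A practical method with similar guarantees would be valuable.

## A PRELIMINARIES

### A.1 LADDERS

Fix $P$, a set $Q\subseteq[d]$ and an integer $s\ge1$. For $x,z\in Q$, write $x<_sz$ if more than $s$ elements $y\in Q$ satisfy $x\le y\le z$. An *$s$-ladder* of length $m$ in $Q$ is a sequence $x_1<_s\dots<_sx_m$. Let $h_s(Q)$ be the largest length of such a ladder.

The *level* of $y\in Q$ is the largest length of an $s$-ladder ending at $y$. Levels are nondecreasing along $P$ and strictly increasing along $<_s$. Hence each level set is *$s$-thin*: it meets every interval $[x,z]$ between two of its elements in at most $s$ points. Define
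$$\Gamma=\Gamma(P)=\max\{|Q|/T^2:\ T\ge1\text{ an integer},\ h_{T^2}(Q)\le T\}\ge1 .$$

**Lemma 4.** *(a) $h_s(Q)$ is nonincreasing in $s$, and $h_{qs}(Q)\ge h_s(Q)/q$ for integers $q\ge1$.*

*(b) If $P$ has width at most $w$, then $h_s(Q)\ge|Q|/(ws)$.*

*(c) If $1\le t\le s$ and $|Q|\ge2\Gamma t$, then $h_s(Q)\ge|Q|\sqrt t/(4\Gamma s)$.*

*Proof.* For (a), monotonicity is clear, and we keep every $q$-th element of a ladder. For (b), Dilworth's theorem gives $h_1(Q)\ge|Q|/w$, and we apply (a).

For (c), put $T=\lfloor\sqrt t\rfloor$ and $h=h_{T^2}(Q)$. Since $|Q|>\Gamma T^2$, we have $h>T$. The union of the $T$ largest level sets has at least $T|Q|/h$ elements. It contains no $T^2$-ladder longer than $T$, because such a ladder is also one in $Q$. Thus $h\ge|Q|/(\Gamma T)$. Apply (a) with $q=\lceil s/T^2\rceil\le2s/T^2$, and use $T\ge\sqrt t/2$. ∎

### A.2 THE KNOWN-ORDER RISK

**Lemma 5.** *With $\Lambda=\log_2(2d)$, we have $\mathfrak r(P)\gtrsim\Gamma(P)/\Lambda^3$.*

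*Proof.* Take $Q,T$ attaining $\Gamma$, and put $s=T^2$. We first construct a packing of $\mathcal F_P$.

Choose $U$ and $Q_1\subseteq Q$ with $|Q_1|\ge|Q|/\Lambda$ such that, for each $x\in Q_1$, the number of $z\ge x$ in its level lies in $[U,2U)$. Fix $x\in Q_1$ and count the pairs $(y,z)$ in its level with $y\in Q_1$ and $x\le y\le z$. By thinness there are at most $2Us$ pairs, and each $y$ contributes at least $U$. So at most $2s$ elements $y\in Q_1$ in the level of $x$ satisfy $y\ge x$.

Next choose $V$ and $Q_2\subseteq Q_1$ with $q:=|Q_2|\ge|Q|/\Lambda^2$ such that, for each $y\in Q_2$, the number of $x\in Q_1$ in its level with $x\le y$ lies in $[V,2V)$. Mark the elements of $Q_1$ independently with probability $1/(4V)$. For $y\in Q_2$, let $\chi_y$ indicate that some marked $x\le y$ lies in its level. Then $1/5\le\mathbb P(\chi_y=1)\le1/2$. The function
$$f_y=(\mathrm{level}(y)-1+\chi_y)/T$$
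is monotone on $Q_2$. It extends to an element of $\mathcal F_P$ by $f_z=\max\{f_y:y\in Q_2,\ y\le z\}$, with $\max\emptyset=0$.

We use the inequality of Finner [1992]. If the $F_y$ are nonnegative functions of independent variables, and each variable affects at most $k$ of them, then $\mathbb E\prod_yF_y\le\prod_y(\mathbb EF_y^k)^{1/k}$. Take $k=2s$ and $F_y=\exp(-\mathbf 1\{\chi_y\ne\chi'_y\}/k)$ for a fixed pattern $\chi'$. Since $\mathbb EF_y^k\le\exp(-1/8)$, Markov's inequality gives
$$\mathbb P\big(\#\{y:\chi_y\ne\chi'_y\}\le q/16\big)\le\exp(-q/(32s)).$$
Put $\rho^2=q/(16s)\ge\Gamma/(16\Lambda^2)$. A maximal separated set of attainable patterns now yields at least $\exp(\rho^2/2)$ elements of $\mathcal F_P$ at pairwise distance greater than $\rho$.

If $\rho^2\le8\Lambda$, the lemma follows from $\mathfrak r(P)\gtrsim1$. Otherwise we localize as in Yang and Barron [1999]. Let $M(\tau)$ be the packing number of $\mathcal F_P$ at distance greater than $\tau$. Since $M(\sqrt d)=1$, some $\tau\ge\rho$ has $M(\tau)/M(2\tau)\ge\exp(\rho^2/(2\Lambda))$. Some ball of radius $2\tau$ then contains that many $\tau$-separated points of $\mathcal F_P$.

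Multiply these points by $\rho/(8\tau\sqrt\Lambda)\le1$. They remain in $\mathcal F_P$, their separation exceeds $\rho/(8\sqrt\Lambda)$, and their pairwise Kullback–Leibler divergences are at most $\rho^2/(8\Lambda)$. Fano's inequality gives $\mathfrak r(P)\gtrsim\rho^2/\Lambda$. ∎

### A.3 EXHAUSTIVE SEARCH

**Lemma 6.** *For every family $\mathcal P$, $\mathrm{Risk}(\mathcal P)\lesssim n\max_{P\in\mathcal P}\mathfrak r(P)+\log(2|\mathcal P|)$.*

*Proof.* Clone $Y$ into two copies with noise variance $2$. Since $\mathcal M_P/\sqrt2\subseteq\mathcal M_P$, the first copy gives, for each $P$, an estimate $A_P$ with risk $\lesssim n\,\mathfrak r(P)$ on $\mathcal M_P$. Let $A'$ be the estimate closest to the second copy.

For the true order $P$, expanding squares gives $\|A'-A^*\|_F\le\|A_P-A^*\|_F+2W$. Here $W$ is the largest absolute inner product of the second noise matrix with a normalized difference $A_{P'}-A_P$. Finally, $\mathbb EW^2\lesssim\log(2|\mathcal P|)$. ∎

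## B ANALYSIS OF THE ALGORITHM

**Proposition 7.** *Let $P$ have width at most $w$, and let $A^*\in\mathcal M_P$. Then $\mathbb E\|\widehat A-A^*\|_F^2\lessapprox\min\{U_1,U_2\}$, where*
$$U_1=n\Gamma+d\,\Gamma^{2/3},\qquad U_2=\mathsf S+\mathsf G+d\min\{\sqrt n,\sqrt w\}.$$

We take $C_0$ large enough that $L$ exceeds every numerical multiple of $\log(2nd)$ that occurs below.

### B.1 THE NOISE IN ONE ROUND

Condition on the estimate $B$ at the start of a round. Put $\Delta=A^*-B$ and $E=\|\Delta\|_F^2$, and write $G^a=\Delta+\sigma Z^a$. For a candidate block $(R,J)$ with $r=|R|$, put
$$\Sigma=\Delta[R,J]\,\Delta[R,J]^\top,\qquad\widehat\Sigma=G^1[R,J]\,G^1[R,J]^\top-\sigma^2|J|\,\mathrm{Id}.$$
The following bounds hold for all blocks, projections $\Pi$ of rank $q$, groups $H$, directions $u$ and columns considered in the round:
$$\tfrac12\Sigma-\eta\,\mathrm{Id}\preceq\widehat\Sigma\preceq\tfrac32\Sigma+\eta\,\mathrm{Id},\qquad\eta=\sigma^2L^2\big(r+\sqrt{r|J|}\big), \tag{2}$$
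$$|K_{zz'}-\langle\Pi\Delta_z,\Pi\Delta_{z'}\rangle|\le\sigma\sqrt L\,(\|\Pi\Delta_z\|+\|\Pi\Delta_{z'}\|)+\sigma^2L\sqrt q, \tag{3}$$
$$\Big\|\sum_{z\in H}\Pi Z^4_z\Big\|^2\le Lq|H|,\qquad|\langle Z^5_x,u\rangle|\le\sqrt L. \tag{4}$$

For (2), let $W=Z^1[R,J]$, and let $\Pi_0$ project onto the row space of $\Delta[R,J]$, which has dimension at most $r$. With probability $1-C\exp(-L)$, standard Gaussian matrix bounds [Vershynin, 2018, Chapter 4] give
$$\|WW^\top-|J|\,\mathrm{Id}\|_{\rm op}\lesssim\sqrt{|J|(r+L)}+r+L,\qquad\|W\Pi_0\|_{\rm op}^2\lesssim r+L.$$
For a unit vector $a$, the cross term in $a^\top\widehat\Sigma a$ has absolute value at most
$$2\sigma\sqrt{a^\top\Sigma a}\,\|W\Pi_0\|_{\rm op}\le\tfrac12a^\top\Sigma a+2\sigma^2\|W\Pi_0\|_{\rm op}^2 .$$
This proves (2).

Bounds (3) and (4) are Gaussian and chi-square tail bounds. They apply because $\Pi$, $H$ and $u$ depend only on copies earlier than those appearing in the respective bound. Each inequality fails with probability at most $C\exp(-cL)$, and there are polynomially many in $n,d,L$. So all of them hold in all rounds with probability at least $1-1/(nd)$. We work on this event, and the remaining argument is deterministic.

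### B.2 A LARGE ERROR IS VISIBLE IN THE DICTIONARY

Let $g_x=\max_u\langle\Delta_x,u\rangle^2$, where $u$ ranges over the normalized dictionary.

**Lemma 8.** *Either $\sum_xg_x\ge E/(2L^{13})$, or $E\lessapprox\min\{U_1,U_2\}$.*

*Proof.* Put $\Theta=L^{40}$. Both $U_1$ and $U_2$ are at least $d$, so we may assume $E\ge2d\,\Theta$.

**Step 1: columns with similar errors.** Columns with $\|\Delta_x\|^2\ge E/(2d)$ carry at least half of $E$. In such a column, entries of magnitude below $(2n)^{-1/2}$ carry at most half of the squared norm. Classify these columns by their dyadic squared norm, and by the sign and dyadic magnitude of the entries that contribute most.

We obtain a set $X_0$, a power of two $e\in[\Theta,2n]$ and a value $\delta$ in the algorithm's grid such that $|X_0|e\ge E/L^2$ and, for all $x\in X_0$,
$$\|\Delta_x\|^2\le e,\qquad\delta^2|S_x|\ge e/L,\qquad\text{where }S_x=\{i:\Delta_{ix}\ge\delta\}.$$
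We have taken the sign to be positive. The other case is identical after negating the matrices and reversing $P$, which leaves every $h_s$ unchanged.

Let $X=\{x\in X_0:g_x<e/L^{11}\}$. If $|X|\le|X_0|/2$, the first alternative of the lemma holds. Assume otherwise, and put
$$N=|X|/L,\qquad\kappa=e/L^5 .$$
Then $E\lessapprox Ne$ and $N\le d$. Also $\kappa\ge1$, and $g_x\le\kappa$ on $X$.

**Step 2: on $X$, the estimate varies little more than the truth.** For a vector $b$, let $\Phi(b)=\sum_i|b_i|\min\{|b_i|,\delta\}$. We claim that
$$\Phi(B_y-B_x)\le8\,\Phi(A^*_y-A^*_x)+16\kappa\qquad(x,y\in X). \tag{5}$$

Put $b=B_y-B_x$ and $a=A^*_y-A^*_x$, and let $\bar b$ be $b$ clipped to $[-\delta,\delta]$. Then $\Phi(b)=\langle b,\bar b\rangle\ge\|\bar b\|^2$. Separating the coordinates with $|a_i|\le|b_i|/2$ from the others gives $\langle a,\bar b\rangle\le\Phi(b)/2+2\Phi(a)$. Since $\bar b$ is a difference direction,
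$$\langle b-a,\bar b\rangle=\langle\Delta_x-\Delta_y,\bar b\rangle\le2\sqrt{\kappa\,\Phi(b)}\le\Phi(b)/4+4\kappa.$$
Adding the two bounds proves (5).

**Step 3: a column with a window at every scale.** For $s=1,2,4,\dots$, let
$$m(s)=\min\{h_s(Q):Q\subseteq X,\ |Q|\ge N\}.$$
This is nonincreasing in $s$. Let $s_*\le2d$ be the first scale with $m(s_*)=1$. Give column $z$ the weight $\mu(z)=1+d\|\Delta_z\|^2/E$, so that $\mu([d])=2d$. For a vector $u$, define
$$\mathcal B(x,u)=\{z\in[d]:\|B_z-A^*_x\|\le\|u\|+3\sqrt e\}.$$

An *$s$-window* of $x\in X$ consists of a column $x'\ge x$ and a set $I\subseteq X\cap[x,x']$ of size $s$, such that $u=A^*_{x'}-A^*_x$ satisfies
$$\|u\|_1\le\frac{6n}{m(s)},\qquad\text{and}\qquad\mu(\mathcal B(x,u))\le\frac{L^7d}{m(s)}\ \text{ if }\|u\|^2\ge\kappa. \tag{6}$$

We claim that for each $s<s_*$, fewer than $N$ elements of $X$ lack an $s$-window. Otherwise those elements contain an $s$-ladder $x_1,\dots,x_m$ with $m=m(s)\ge2$. The increments $u_j=A^*_{x_{j+1}}-A^*_{x_j}$ are nonnegative, so $\sum_j\|u_j\|_1\le n$.

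Fix a column $z$ and a dyadic number $\lambda$. Let $j_1<\dots<j_p$ be the indices with $\|u_j\|^2\ge\kappa$, $\|u_j\|\in[\lambda,2\lambda)$ and $z\in\mathcal B(x_j,u_j)$. Each corresponding $A^*_{x_j}$ is within $8L^{5/2}\lambda$ of $B_z$. Squared norms are superadditive on nonnegative vectors, so
$$(p-1)\lambda^2\le\|A^*_{x_{j_p}}-A^*_{x_{j_1}}\|^2\le256L^5\lambda^2 .$$
There are $O(\log(2n))$ relevant values of $\lambda$. Hence $z$ lies in at most $L^6$ of the sets $\mathcal B(x_j,u_j)$ with $\|u_j\|^2\ge\kappa$, and these sets have total weight at most $2dL^6$.

By Markov's inequality, one of the $m-1$ indices $j$ satisfies both parts of (6). The interval $[x_j,x_{j+1}]$ contains more than $s$ elements of $X$, so $x_j$ has an $s$-window. This contradiction proves the claim.

There are fewer than $L$ scales. So some $x\in X$ has a window at every scale $s<s_*$. Fix this $x$, and denote its sets and increments by $I_s$ and $u_s$. Also put $I_{1/2}=\{x\}$ and $u_{1/2}=0$.

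**Step 4: a group with a common error, inside a candidate block.** Summed over all scales, the averages of $\|\Delta_y\|^2$ over $y\in I_s$ total at most $Le$. Hence at least half of the rows $i\in S_x$ satisfy
$$\operatorname{avg}_{y\in I_s}\Delta_{iy}^2\le2Le/|S_x|\le2L^2\delta^2\quad\text{at every scale.}$$
Keep only these rows. Write $R_y=R(x,y,\delta)$ and $\varepsilon=1/(128L^2)$. Say that row $i$ *moves* at scale $s$ if $i\in R_y$ for more than a fraction $\varepsilon$ of the columns $y\in I_s$. No row moves at scale $1/2$.

If $y\ge x$ and $i\in S_x\setminus R_y$, monotonicity gives $\Delta_{iy}\ge\delta/2$. So by Cauchy–Schwarz, a kept row that does not move at scale $s$ satisfies
$$\operatorname{avg}_{y\in I_s}\Delta_{iy}\ge(1-\varepsilon)\delta/2-\sqrt{2\varepsilon}\,L\delta\ge\delta/4. \tag{7}$$

Assign to each kept row the first scale at which it moves, or $s_*$ if there is none. Some scale $s$ is assigned to at least $|S_x|/L$ rows. Fix it, and put $m=m(s)$ and $I=I_{s/2}$. All these rows satisfy (7) on $I$. We choose a block as follows.

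- If $s=s_*$, let $S$ be the set of these rows, and let $R=[n]$ and $J=[d]$.
- If $s<s_*$, then for some $y\in I_s$ the set $R=R_y$ contains at least a fraction $\varepsilon$ of these rows. Let $S$ consist of those that it contains. Let $J=J(x,y')$, where $y'\in I$ maximizes $\|B_{y'}-B_x\|$.

In both cases $(R,J)$ is a candidate block, $I\subseteq X\cap J$, $|I|\ge s/2$, and
$$\delta^2|S|\ge\varepsilon e/L^2\ge128\kappa.$$

Put $r=|R|$. We claim that $\delta r\lesssim n/m$ and $\mu(J)\lessapprox d/m$. For $s=s_*$ this is immediate, because $m=1$.

For $s<s_*$, we have $0\le A^*_y-A^*_x\le u_s$, so (5) gives $\delta^2r/4\le8\Phi(u_s)+16\kappa$. Since $16\kappa\le\delta^2r/8$,
$$128\kappa\le\delta^2r\le64\,\Phi(u_s)\le64\min\{\delta\|u_s\|_1,\ \|u_s\|^2\}.$$
By (6), this proves $\delta r\lesssim n/m$. It also shows that $\|u_s\|^2\ge\kappa$. The triangle inequality gives $J\subseteq\mathcal B(x,u_{s/2})$. If $\|u_{s/2}\|^2\ge\kappa$, apply (6) at scale $s/2$ and use $m(s/2)\ge m$. Otherwise $J\subseteq\mathcal B(x,u_s)$, and we apply (6) at scale $s$. This proves the claim.

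Let $v$ be the average of the columns $\Delta_z$, $z\in I$, restricted to $R$. By (7), $\|v\|^2\ge\delta^2|S|/16\ge8\kappa$. Put $k=N/(ms)$. Since $128\kappa r\le(\delta r)^2$ and $\operatorname{tr}\Sigma\le\mu(J)E/d$, the claim yields
$$r\lessapprox\min\Big\{n,\ \frac{n^2k^2s^2}{N^2e}\Big\},\qquad|J|\lessapprox\frac{dks}{N},\qquad\frac{\operatorname{tr}\Sigma}{se}\lessapprox k. \tag{8}$$

**Step 5: a strong common error would have been found.** We show that the following two inequalities cannot both hold:
$$e\ge\Theta\Big(1+\frac rs\Big),\qquad e\ge\Theta\min\Big\{\sqrt r,\ \frac{\sqrt{r|J|}}{s}+\sqrt{\frac{\operatorname{tr}\Sigma}{se}}\Big\}. \tag{9}$$
Suppose that they do, and recall that $\sigma^2\le L^{16}$. We first find a projection $\Pi$ used for the block $(R,J)$, of rank $q\le r$, with
$$\|\Pi v\|^2\ge5\kappa,\qquad\sqrt q\le L^3e/\Theta. \tag{10}$$

If $e\ge\Theta\sqrt r$, take $q=r$. Otherwise (9) gives $\eta\le\kappa|I|/2$. Let $\Pi$ project onto the eigenvectors of $\widehat\Sigma$ with eigenvalue above $\kappa|I|$. We have $\Sigma\succeq|I|vv^\top$. So by (2), every unit vector $a\in\mathbb R^R$ orthogonal to these eigenvectors has $\langle a,v\rangle^2\le3\kappa$. Hence $\|\Pi v\|^2\ge5\kappa$. Again by (2), $\Sigma$ has $q$ eigenvalues of size at least $\kappa|I|/3$. Therefore $q\le6L^5\operatorname{tr}\Sigma/(se)$, and (10) follows.

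By (3), (10) and $e\ge\Theta$, any column with $K_{z'z'}\le2e$ has $\|\Pi\Delta_{z'}\|^2\le4e$. For columns whose projected errors have squared norm at most $4e$, the right side of (3) is at most $\kappa$. In particular, $K_{z'z'}\le2e$ for all $z'\in I$.

The inner products $\langle\Pi\Delta_z,\Pi\Delta_{z'}\rangle$ over $I\times I$ are at most $e$, and their average is $\|\Pi v\|^2\ge5\kappa$. So some $z\in I$ has inner product at least $4\kappa$ with at least $\kappa|I|/e$ columns of $I$. The group $H$ formed from this $z$ and $e$ therefore has $|H|\ge|I|/L^5$. Every $z'\in H$ satisfies
$$\langle\Delta_z,\Pi\Delta_{z'}\rangle\ge2\kappa,\qquad\|\Pi\Delta_{z'}\|\le2\sqrt e.$$

Let $a$ be the average of $\Pi G^4_{z'}$ over $H$. By (4) and (9), its noise part has squared norm at most $\sigma^2Lr/|H|\le\kappa^2/e$. Thus $\langle\Delta_z,a\rangle\ge\kappa$ and $\|a\|\le3\sqrt e$. Since $a/\|a\|$ is in the dictionary,
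$$g_z\ge\kappa^2/(9e)\ge e/L^{11}.$$
This contradicts $z\in X$.

So (9) fails. By (8), one of the following holds:
$$\text{(i)}\quad e\lessapprox1+\frac rs;\qquad\qquad\text{(ii)}\quad e^2\lessapprox r\ \text{ and }\ e^2\lessapprox\frac rs\cdot\frac{dk}{N}+k.$$

**Step 6: the bound $U_2$.** Lemma 4(b) gives $k\le w$. The geometric mean of the two bounds on $r$ in (8) gives
$$r/s\lessapprox n^{3/2}w/(N\sqrt e).$$
Recall that $E\lessapprox Ne$ and $N\le d$. In case (i), we get $e\lessapprox1+n(w/N)^{2/3}$, so $E\lessapprox d+\mathsf S$.

In case (ii), the first inequality gives $E\lessapprox d\sqrt n$. The second gives $e^2\lessapprox w$ or $e^5\lessapprox n^3w^4d^2/N^4$, so $E\lessapprox d\sqrt w+(nd)^{3/5}w^{4/5}$. In either case $E\lessapprox U_2$.

**Step 7: the bound $U_1$.** Put $b=n\Gamma/N$. If $N<2\Gamma$ or $e\le b$, then $E\lessapprox Ne\lesssim n\Gamma$. Assume otherwise, and let $t=\min\{s,N/(2\Gamma)\}\ge1$. Lemma 4(c) gives $k\le4\Gamma/\sqrt t$.

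We have $r\lessapprox bt$. Indeed, if $t=s$, then (8) gives $r\lessapprox b^2s/e\le bt$. If $t<s$, then $r\le n=2bt$.

In case (i), it follows that $e\lessapprox1+b$, so $E\lessapprox d+n\Gamma$. In case (ii), the two inequalities give $E^2\lessapprox n\Gamma dt$ and $E^2\lessapprox(n\Gamma+d)dk$. Moreover,
$$\min\{t,k\}\le t^{1/3}k^{2/3}\le(4\Gamma)^{2/3}.$$
Hence $E^2\lessapprox(n\Gamma+d)\,d\,\Gamma^{2/3}\le U_1^2$. ∎

### B.3 PROOF OF PROPOSITION 7

Let $u$ be the direction chosen for column $x$. By (4), $|\langle\Delta_x,u\rangle|\ge\sqrt{g_x}-2\sigma\sqrt L$. Before clipping, the new squared error of the column is
$$\|\Delta_x\|^2-\langle\Delta_x,u\rangle^2+\sigma^2\langle Z^5_x,u\rangle^2\le\|\Delta_x\|^2-g_x/2+5\sigma^2L.$$
Clipping does not increase it. By Lemma 8, the total error $E'$ after the round satisfies
$$E'\le(1-L^{-14})E+L^{-14}U+5\sigma^2Ld$$
for some $U\lessapprox\min\{U_1,U_2\}$ that does not depend on the round. The initial error is at most $nd$. After $L^{15}$ rounds it is therefore at most $1+U+5\sigma^2L^{15}d$. The failure event contributes at most $1$ to the expectation. ∎

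## C THE LOW-DEGREE LOWER BOUND

The notation in this appendix is independent of Appendix B. Take positive integers $M,N,K$ with $MN\le d$. Divide the first $MN$ columns into $M$ consecutive *tiers* of size $N$, and make each remaining column a further tier by itself.

Let $\mathcal P(M,N,K)$ consist of the orders in which every tier lies below the next, and each tier is a disjoint union of at most $2K$ chains, each ordered by column index. There are at most $(2K)^d$ such orders, and all have width at most $2K$.

**Proposition 9.** *Let $1\le r\le n$ be an integer, and let $0<\delta\le1/4$. Suppose that*
$$\delta Mr\le n/8,\qquad\zeta:=\delta^4r\max\{1,N/K^2\}\le\tfrac12(D+1)^{-52}.$$
*Then $\mathrm{Risk}_D(\mathcal P(M,N,K))\ge MNr\delta^2/2$.*

*Proof.* We bound the Bayes risk under an explicit prior.

**The prior.** Form $\lfloor n/r\rfloor$ disjoint groups of $r$ rows, and assign the first $M$ tiers to the groups cyclically. Independently for each of these tiers, draw uniform labels $c(j)\in[K]$, uniform signs $\epsilon_j$ and uniform signs $\xi_{ic}$. For a column $j$ of the tier and a row $i$ of its group, put
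$$X_{ij}=\delta\,\epsilon_j\,\xi_{i,c(j)}.$$

For $j\le MN$, define $A^*_{ij}$ as $2\delta$ times the number of earlier tiers assigned to the group of $i$, plus $\delta+X_{ij}$ if the tier of $j$ is assigned to that group. Rows in no group are zero on these columns. All remaining columns equal one.

Each group receives at most $1+2Mr/n$ tiers, so all entries lie in $[0,1]$. Rows are nondecreasing from tier to tier, and columns in one tier with the same $(\epsilon_j,c(j))$ are equal. Hence $A^*\in\mathcal M_P$ for some $P\in\mathcal P(M,N,K)$.

It suffices to show that each of the $MNr$ random entries has degree-$D$ mean squared error at least $\delta^2/2$.

**Reduction to cumulants.** Schramm and Wein [2022, Theorem 2.2] prove the following. Suppose that $X+Z$ is observed, where $Z$ is standard Gaussian and independent of $(x,X)$, and $x$ is a scalar. Then every polynomial $f$ of degree at most $D$ satisfies
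$$\mathbb E\big(f(X+Z)-x\big)^2\ge\mathbb Ex^2-\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!}.$$
Here $\kappa_\alpha$ is the joint cumulant of $x$ and the multiset $\alpha$ of entries of $X$.

Subtract the deterministic part of $A^*$, and take $x=X_{i_0j_0}$. By independence, only entries from the same tier contribute. Consider a list of $t=|\alpha|+1$ such entries, including $x$, that involves $a$ rows and $m$ columns. Flipping the sign of a row or column preserves the law of $X$. So the cumulant vanishes unless every row and column occurs an even number of times. In particular, $t$ is even and $a,m\le t/2$.

**Bounding one cumulant.** We claim that
$$|\kappa_\alpha|\le t^{5t}\delta^tK^{-(m-1)}. \tag{11}$$
Condition on $(\epsilon,c)$. The law of total cumulance [Brillinger, 1969] gives
$$\kappa_\alpha=\sum_\pi\mathrm{cum}(V_\beta:\beta\in\pi),$$
where $\pi$ ranges over the at most $t^t$ partitions of the list, and $V_\beta$ is the conditional cumulant of the entries in $\beta$.

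The variable $V_\beta$ depends only on the signs and labels of the columns in $\beta$. It vanishes unless all these labels are equal. The moment-cumulant formula gives $|V_\beta|\le\delta^{|\beta|}t^{2|\beta|}$.

View the column sets of the parts $\beta$ as hyperedges. By independence across columns, the outer cumulant vanishes unless these hyperedges connect all $m$ columns. Expand it into products of moments, whose coefficients have total absolute value at most $t^{2t}$.

For a subfamily of hyperedges, the labels are constant on each hyperedge with probability $K^{-\nu}$, where $\nu$ is the number of edges in a spanning forest of the subfamily. In each product of moments, the forests together connect all $m$ columns. So the exponents $\nu$ sum to at least $m-1$. This proves (11).

**Summation.** There are at most $r^{a-1}N^{m-1}t^{2t}$ lists with given $(t,a,m)$. The contribution of $t=2$ is exactly $\delta^4$. Summing over $a,m\le t/2$ gives
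$$\sum_{|\alpha|\le D}\kappa_\alpha^2\le\delta^4+\delta^4\sum_{\substack{4\le t\le D+1\\ t\text{ even}}}t^{13t}\zeta^{t/2-1}.$$
For $t\ge4$ we have $13t\le52(t/2-1)$, so the last sum is at most $1$. The mean squared error is therefore at least $\delta^2-2\delta^4\ge\delta^2/2$. ∎

## D PROOFS OF THE THEOREMS

Throughout, put $\rho=(D+1)^{-13}/40$.

### D.1 PROOF OF THEOREM 1

Proposition 7 and Lemma 5 give the first claim. Since $\mathfrak r(P)\gtrsim d^{1/3}$, we have $d\,\mathfrak r(P)^{2/3}\lesssim d^{8/9}\,\mathfrak r(P)$. This gives the second. ∎

### D.2 PROOF OF THEOREM 2

Take $K=\lfloor d^{2/9}\rfloor$, $N=K^2$, $M=\lfloor d/N\rfloor$ and $\mathcal P=\mathcal P(M,N,K)$.

**(a)** Applying Proposition 7 with $d$ rows shows that $\mathfrak r(P)\lessapprox\Gamma(P)$ for every $P$. Now let $P\in\mathcal P$. A $T^2$-thin set has at most $T^2$ elements in any chain, and hence at most $\min\{N,2KT^2\}$ in any tier. It has at most $T^2$ elements strictly between its lowest and highest tiers. A set $Q$ with $h_{T^2}(Q)\le T$ is a union of at most $T$ such sets. Therefore
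$$\Gamma(P)\le\max_T\min\Big\{\frac d{T^2},\ T+2\min\Big\{\frac NT,2KT\Big\}\Big\}\le d^{1/3}+2\sqrt{2KN}\lesssim d^{1/3}.$$
This bounds $\mathfrak r(P)$ from above, and the lower bound holds for every order. Lemma 6 and $d\le nd^{1/3}$ then bound $\mathrm{Risk}(\mathcal P)$.

**(b)** Take $r=\lceil(nN/d)^{4/3}\rceil$ and $\delta=\rho\,r^{-1/4}$. We have $r\le n$, because $n\le(d/N)^4$. Since $nN/d\ge1/4$, we also have $r^{3/4}\le5nN/d$, and so $\delta Mr\le5\rho n\le n/8$. Finally, $\zeta=\rho^4$. Proposition 9 gives
$$\mathrm{Risk}_D(\mathcal P)\ge\tfrac14\rho^2d\sqrt r\gtrsim D^{-26}n^{2/3}d^{17/27},$$
which is the stated bound. ∎

### D.3 PROOF OF THEOREM 3

**(a)** A disjoint union of chains of lengths $\ell_1,\dots,\ell_w$ has $\mathfrak r\asymp\sum_j\ell_j^{1/3}$. This sum is at most $w^{2/3}d^{1/3}$, and is of that order for nearly equal lengths. The lower bound follows.

By Dilworth's theorem, every order in $\mathcal P_w$ contains a partition of $[d]$ into at most $w$ chains. There are at most $d!\,2^d$ such unions of chains. Lemma 6 applied to them, together with $d\le\mathsf S$, gives the upper bound.

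**(b)** When $n\ge d^{2/3}$, we have $d\sqrt w\le(nd)^{3/5}w^{4/5}$. Hence $U_2\le\mathsf S+2\mathsf G$, and Proposition 7 applies.

**(c)** By (a), $\mathrm{Risk}_D(\mathcal P_w)\gtrsim\mathsf S$. If $w=1$, then $\mathsf G\le\mathsf S$ and we are done. Otherwise put
$$K=\lfloor w/2\rfloor,\qquad\delta_0=\min\big\{n^{-1/4},\ (K^2/(nd))^{1/5}\big\},$$
so that $nd\,\delta_0^2\asymp\mathsf G$. If $\delta_0<1/d$, then $\mathsf G\lesssim n\le\mathsf S$ and we are again done.

In the remaining case, take $M=\lceil1/\delta_0\rceil\le d$, $N=\lfloor d/M\rfloor$, $r=n$ and $\delta=\rho\delta_0$. Then $\delta M\le2\rho\le1/8$. Since $N\le d\delta_0$, the definition of $\delta_0$ gives $\zeta\le\rho^4$. Finally, $MN\ge d/2$ and $\mathcal P(M,N,K)\subseteq\mathcal P_w$. Proposition 9 gives
$$\mathrm{Risk}_D(\mathcal P_w)\ge\tfrac14\rho^2nd\,\delta_0^2\gtrsim D^{-26}\,\mathsf G.\qquad∎$$
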